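# The Cubic Price of k-Discrete Embeddings

Claude

*Autonomous unpublished manuscript*

A k-discrete embedding clusters data by mapping each point to a scalar and cutting the line into k intervals. We ask how large the encoder must be for this clustering to compete with the k-means optimum. In every fixed dimension $p\ge2$, the worst-case cost ratio of the best sigmoid network with $N\le k$ parameters, of any depth, is $\Theta((k/N)^3)$. For a linear encoder the ratio is $\Theta(k^3)$ in every dimension $p\ge2$, which improves the known $O(k^4)$ bound and is optimal. For an encoder with one hidden layer, a constant ratio requires width $\Omega(k)$, and width polynomial in k achieves ratio $1+\varepsilon$. That width does not depend on the number of points, the dimension, or the separation of the clusters.

## 1. Motivation and Background

One-dimensional k-means can be solved exactly by dynamic programming (DP) [2]. Wang and Wang [1] build on this with the *k-discrete embedding* (kDE): a sigmoid network sends the data to the line, where the values are rounded to k levels. Their one-layer encoder performs about as well as Lloyd's algorithm, and their two-layer encoder performs better. They also observe that some distributions are hard to arrange along one axis. We quantify this difficulty by asking how much of the k-means objective is lost in the worst case, even with the best encoder of a given size.

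Earlier guarantees concern linear encoders. Wu [3] used DP along a principal axis for color quantization. The closest result is due to Charikar, Henzinger, Hu, Vötsch and Waingarten [4]. Following Cohen et al. [5], they showed that clustering a random one-dimensional projection loses a factor $O(k^4)$. With $O(\varepsilon^{-2}\log(k/\varepsilon))$ output coordinates the loss is $1+\varepsilon$ [6], but the output is no longer a scalar. Our question is modeled on the price of explainability [7], which concerns threshold trees. We know of no corresponding bounds for scalar neural encoders.

Section 2 proves an $O(k^3)$ bound for linear encoders. Section 3 proves matching bounds for networks of any size and depth. Section 4 shows that the two-layer architecture of [1] is nearly optimal at polynomial width. Earlier work behind each technique is credited where it is used.

## 2. One-Layer Embeddings: Algorithm and Theory

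### 2.1. The price of an encoder

Let $k\ge2$, and let $X\subset\mathbb R^p$ be a multiset of $n$ points, more than $k$ of them distinct. The cost of a partition is the sum of squared distances from the points to their cluster means. Write OPT for the least cost with $k$ clusters. Fix optimal centers $C=\{c_1,\dots,c_k\}$ and let $d(x)=\min_j|x-c_j|$, so that $\mathrm{OPT}=\sum_xd(x)^2$.

For an encoder $\psi:\mathbb R^p\to\mathbb R$, let $\mathrm{cost}(X,\psi)$ be the least cost of a partition of $X$ into the preimages of at most $k$ intervals. To compute it, sort $X$ by $\psi$ and run the DP of [2], keeping ties together and measuring the cost of each segment in $\mathbb R^p$. This takes $O(n^2(p+k))$ time. No rounding of $\psi$ to $k$ levels, followed by any decoder, has a smaller reconstruction error.

A *network* is an acyclic circuit with an affine output. Each hidden unit applies $\sigma(t)=1/(1+e^{-t})$ to an affine function of some inputs and earlier units. The *size* is the number of weights and biases. We define the *price*

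$$P_p(k,N)=\sup_{X\subset\mathbb R^p}\ \inf_{\mathrm{size}(\psi)\le N}\frac{\mathrm{cost}(X,\psi)}{\mathrm{OPT}}.$$

A final sigmoid does not change the available partitions. In particular, the one-layer encoder $\sigma(g\cdot x)$ is equivalent to $g\cdot x$.

### 2.2. Error bound for a random direction

The *slope* of a vector $g$ on a pair $c\ne c'$ is $|g\cdot(c-c')|/|c-c'|$. For $g\sim N(0,I)$, it is below $\delta$ with probability at most $0.8\delta$.

**Lemma 1.** *Let $D$ be a finite set and $g\sim N(0,I)$. Let $\hat c(x)$ minimize $|g\cdot(x-c')|$ over $c'\in D$, with ties broken toward smaller $g\cdot c'$. Fix $c\in D$ and $\delta\in(0,1]$. If every pair in $D$ containing $c$ has slope at least $\delta$ on an event $\mathcal E$, then for every $x$,*

$$\mathbb E\big[|x-\hat c(x)|^2\mathbf 1_{\mathcal E}\big]\le 60\,\frac{|D|}{\delta}\,|x-c|^2 .$$

*Proof.* Put $v=x-c$. Consider $c'=c+\ell u\neq c$ with $|u|=1$ and $\ell\ge4|v|$, and let $v'$ be the component of $v$ orthogonal to $u$. If $\hat c(x)=c'$, then

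$$\ell|g\cdot u|\le2|g\cdot v|\le2|v||g\cdot u|+2|g\cdot v'|,$$

so $\ell\le4|g\cdot v'|/|g\cdot u|$. Since $g\cdot u$ and $g\cdot v'$ are independent,

$$\ell^2\,\mathbb P(\hat c(x)=c',\mathcal E)\le16|v|^2\,\mathbb E\big[(g\cdot u)^{-2};\ |g\cdot u|\ge\delta\big]\le13|v|^2/\delta .$$

Sum over $c'$ and use $|x-\hat c|^2\le2|v|^2+2|\hat c-c|^2$. The total is at most $(34+26|D|/\delta)|v|^2$. □

**Theorem 1.** *In every dimension, $g\sim N(0,I)$ satisfies $\mathrm{cost}(X,\,g\cdot x)\le600k^3\,\mathrm{OPT}$ with probability at least $1/2$.*

*Proof.* With probability at least $0.6$, all pairs in $C$ have slope at least $k^{-2}$. The map $\hat c$ partitions $X$ by intervals of $g\cdot x$. Apply Lemma 1 with $D=C$ and $c$ the center nearest to $x$, sum over $x$, and use Markov's inequality. □

The gain over [4] comes from choosing the intervals by their cost in $\mathbb R^p$, at the expense of a slower algorithm. The next section shows that the exponent 3 is optimal, even for the best direction.

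## 3. Embeddings of Any Depth: The Cubic Law

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $p\ge2$, $k\ge2$ and $N\ge p+3$,*

$$c_0\max(1,k/N)^3\ \le\ P_p(k,N)\ \le\ 2^{O(p)}\max(1,k/N)^3 .$$

*The lower bound is attained by data in a coordinate plane.*

On planar data, a one-layer encoder has bounded size. Theorems 1 and 2 therefore give the price $\Theta(k^3)$ for one-layer encoders, with absolute constants.

### 3.1. Lower bound

We first build a gadget that defeats every direction. We then scatter copies so widely that every small network orders most copies as a linear function would.

Let $m\ge1$, $q=2k$, $h=8k$, $H=m^2q$ and $S=\{1,\dots,h\}^2$. The *sites* are

$$a_i=(0,-iq)\quad(0\le i<m),\qquad b_j=(H,jmq)\quad(|j|\le m),$$

together with their reflections in the diagonal. These are the fine and coarse rulers of a classical difference basis. The *gadget* is the multiset union of the translates of $S$ by all the sites, of which there are at most $8m$.

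**Lemma 2.** *Suppose that $g\ne0$ and that labels $\lambda(y)\in\{1,\dots,k\}$ on the gadget satisfy*

$$\lambda(y)<\lambda(y')\ \Longrightarrow\ g\cdot y\le g\cdot y'.$$

*Then there are $h^2/4$ disjoint pairs with equal labels and distance at least $H$.*

*Proof.* After reflecting, scaling and possibly reversing the labels, $g=(-s,1)$ with $|s|\le1$. The numbers $jm+i$ include every integer in $[-m^2,m^2]$. Hence two sites satisfy $b-a=(H,sH+\delta)$ with $|\delta|\le k$.

Let $\delta'$ be an integer nearest to $\delta$. Pair $y\in a+S$ with $y'=y+b-a-(0,\delta')$. For at least $h^2/2$ choices of $y$ we have $y'\in b+S$, and always $|g\cdot(y-y')|\le1/2$.

If the two labels differ, one of the numbers $t_l=\max\{g\cdot z:\lambda(z)\le l\}$ lies between $g\cdot y$ and $g\cdot y'$. Each $t_l$ is within $1/2$ of at most two values $g\cdot y$ in each column of $a+S$. So at most $2kh=h^2/4$ pairs have different labels. □

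By Wilkie's theorem [9], the real field with the exponential function is o-minimal. Networks with a fixed wiring are definable in it. We use two standard consequences of o-minimality.

- **(F1)** In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded [10].
- **(F2)** For a definable $R\subset\mathbb R^N\times\mathbb R^l$ there is $K$ with the following property. For any $y_1,\dots,y_M$, the vector $(\mathbf 1[(\theta,y_i)\in R])_{i\le M}$ takes at most $KM^N$ values as $\theta$ ranges over $\mathbb R^N$ [11].

*Proof of the lower bound in Theorem 2.* The price is at least 1, so we may assume $m=\lfloor k/(80N)\rfloor\ge1$. Choose an integer $n_0$ such that the gadget lies in $[-n_0/2,n_0/2]^2$. Put $F=\mathbb Z^2\cap[-6n_0^3,6n_0^3]^2$, and let $L$ be a large integer. Below, $K$ denotes constants that depend on $k$ and $N$ but not on $L$. There are finitely many wirings of size at most $N$, so (F1) and (F2) apply to all of them at once.

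Call $x\in\{1,\dots,L\}^2$ *regular* for $\psi$ if, for all $y,y'\in x+F$ and both coordinate unit vectors $e$,

$$\psi(y)\le\psi(y')\iff\psi(y+e)\le\psi(y'+e).$$

By (F1), each of these comparisons changes at most $K$ times as $x$ runs along a row or column. A uniformly random $x$ is therefore irregular with probability at most $K/L$.

Regularity depends only on the comparisons among $O(L^2)$ lattice points. By (F2), the networks produce at most $KL^{4N}$ comparison patterns. Draw $10N$ independent uniform positions. The probability that some network makes at least $5N$ of them irregular is at most

$$KL^{4N}\cdot2^{10N}(K/L)^{5N},$$

which is below 1 for large $L$. Fix positions for which this does not happen, and let $X$ consist of one translated gadget at each position.

Fix $\psi$ and a regular position $x$. Within $x+F$, whether $\psi(y')>\psi(y)$ depends only on $y'-y$. Let $V$ be the set of differences in $\mathbb Z^2\cap[-n_0,n_0]^2$ for which it holds.

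Suppose $0\in\operatorname{conv}V$. By Carathéodory's theorem and Cramer's rule, some three or fewer elements of $V$ sum to zero with positive integer coefficients at most $2n_0^2$. This gives a closed walk in $x+F$ along which $\psi$ strictly increases, which is impossible. Hence some $g\ne0$ is positive on $V$, and Lemma 2 applies to this gadget for every interval labeling of $\psi$.

Each pair from Lemma 2 costs at least $H^2/2$, so

$$\mathrm{cost}(X,\psi)\ge5N\cdot\frac{h^2}{4}\cdot\frac{H^2}{2}=\frac{5Nm^4h^4}{128}.$$

On the other hand, $X$ consists of at most $80Nm\le k$ translates of $S$, each of cost at most $h^4/6$. The ratio is at least $3m^3/1024$. □

The same proof applies to ReLU, tanh and threshold units.

### 3.2. Carving-then-Projecting

For the upper bound, we split space into $O(k/m)$ cells with $O(m)$ centers each and use one direction per cell. The difficulty is that a point may be separated from its own center, and its cell may span arbitrarily many scales.

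We handle such points with a few shared centers called *anchors*. They are maintained as in a net-tree [12]. The random cuts keep away from the centers, as in explainable k-means [8].

In this subsection $K$ denotes quantities of size $2^{O(p)}$. Distances in the carving procedure are measured in $\ell_\infty$. Converting them to Euclidean distances only changes $K$.

**Algorithm 1** Carving

```
Input: centers C, integer m ≥ 2.
Output: an ordered list of cells, each with a group of centers.
1: U ← C;  A ← ∅
2: for s = powers of 2, from below the least distance in C
       to above the diameter of C do
3:    while some a ∈ U has at least m points of U within distance s do
4:       add a to A (a becomes an anchor);  Carve(a, s)
5:    A' ← a maximal subset of A with pairwise distances > s
6:    Carve(a, s) for each a ∈ A \ A';  then A ← A'
7: append the cell R^p, with group U ∪ A

Carve(a, s):
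   draw R uniformly from the values in [4s, 5s] that differ by at
      least s/(4·24^p·m) from dist(a, c) for every c ∈ U
   append the cube B with center a and radius R
   its group is (U ∩ B) ∪ {b ∈ A : dist(a, b) ≤ 10s}
   U ← U \ B
```

During scale $s$, every point of $U$ has fewer than $m$ points of $U$ within $s/2$. A cube of radius $6s$ therefore contains at most $24^pm$ points of $U$. So at least half of $[4s,5s]$ is admissible, and $R$ has conditional density at most $2/s$.

During scale $s$, the set $A$ is the union of an $s/2$-separated set and a $4s$-separated set. Any cube of radius $10s$ thus contains at most $K$ of its points. It follows that each group has at most $Km$ members, of which at most $K$ are anchors.

Line 4 removes at least $m$ points from $U$, and each anchor is the center of at most two cubes. There are therefore at most $2k/m+1$ cells. Every center that is not an anchor belongs to exactly one group.

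For the $t$-th group, draw a standard Gaussian $g_t$ conditioned on two requirements:

- all pairs in the group have slope at least $1/(Km^2)$;
- all pairs in the group that contain an anchor have slope at least $1/(Km)$.

For large enough $K$, this event has probability at least $1/2$. Send $x$ to the first cell $t$ that contains it. Let $\hat c(x)$ be the member of that group nearest to $x$ along $g_t$.

**Lemma 3.** *For every $x$, $\ \mathbb E|x-\hat c(x)|^2\le Km^3d(x)^2$.*

*Proof.* Let $c$ be the center nearest to $x$, and let $d$ be their $\ell_\infty$ distance. Let $B$ be the first cell containing $x$, and $B'$ the first cell containing $x$ or $c$. Then $c\in U$ when $B'$ is created.

If $B'$ contains both points, then $c$ is in the group of $B=B'$. Lemma 1 bounds the conditional error by $Km^3d^2$. Set $Z=0$ in this case.

Otherwise $B'$ is a cube that separates $x$ from $c$, and we let $Z$ be its scale. The restriction on $R$ forces $Z\le Kmd$. At each scale $s\ge d$, at most $K$ cubes are centered within $6s$ of $c$. Each separates the two points with conditional probability at most $2d/s$. Summing over dyadic scales gives

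$$\mathbb EZ^2\le d^2+\sum_{d\le s\le Kmd}Kds\le Kmd^2. \tag{1}$$

In the separated case put $\rho=5Z+d$. We claim that the group of $B$ contains an anchor within $5\rho$ of $x$.

Track an anchor $b\in A$, starting with the center of $B'$, which is within $\rho$ of $x$. When line 6 drops $b$ at scale $s$, replace it by a surviving anchor within distance $s$. During scale $s$, the tracked anchor is then within $\rho+s$ of $x$. If it is dropped at a scale $s\ge\rho$, the cube just carved around it contains $x$. Hence all replacements made before $B$ is created occur at scales below $\rho$, and at that moment $b$ is within $3\rho$ of $x$.

If $B$ is the last cell or has scale at least $\rho$, its group contains $b$. Otherwise the center of $B$ is an anchor within $5\rho$ of $x$. This proves the claim.

Applying Lemma 1 with that anchor bounds the conditional error by $Km^2(Z+d)^2$. Together with (1), this proves the lemma. □

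*Proof of the upper bound in Theorem 2.* By Lemma 3, some outcome has $\sum_x|x-\hat c(x)|^2\le Km^3\,\mathrm{OPT}$. For $x$ sent to cell $t$, define

$$\psi_0(x)=\begin{cases}-i&\text{if }\hat c(x)\text{ is the anchor }c_i,\\ 2t+\sigma(g_t\cdot x)&\text{otherwise.}\end{cases}$$

The finite sets $\{\psi_0(x):x\in X,\ \hat c(x)=c\}$ have disjoint convex hulls. So every $\psi$ close enough to $\psi_0$ on $X$ has $\mathrm{cost}(X,\psi)\le Km^3\,\mathrm{OPT}$.

Threshold gates with $K$ weights per cell compute membership in each cube, a running OR of these memberships, and the interval tests for the anchors. They therefore compute the indicator $I_{t,i}$ of "cell $t$, anchor $c_i$" and the indicator $I_t$ of "cell $t$, no anchor". As $M\to\infty$,

$$-\sum_{t,i}iI_{t,i}+\sum_t\Big(2tI_t+\sigma\big(g_t\cdot x-M(1-I_t)\big)\Big)\ \longrightarrow\ \psi_0 .$$

Since $X$ is finite, we can shift the thresholds off the data and replace the gates by steep sigmoids. The resulting network has size at most $K(2k/m+1)$.

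If $N\ge2K$, take $m=\max(2,\lceil4Kk/N\rceil)$. If $N<2K$, use Theorem 1. □

### 3.3. Extension to high dimensions

A random projection removes the exponential dependence on $p$. The following lemma is a second-moment form of a familiar union bound, used for example in [13].

Let $G$ be an $r\times p$ matrix with independent $N(0,1/r)$ entries, where $r\ge5$. Put

$$\kappa(x)=\max\Big(1,\max_{c\in C\setminus\{x\}}\frac{|x-c|}{|G(x-c)|}\Big),\qquad d_G(x)=\min_{c\in C}|G(x-c)|.$$

**Lemma 4.** *We have $\mathbb E[\kappa(x)^2d_G(x)^2]\le O(k^{2/r})\,d(x)^2$. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the factor $O(k^{2/r})$ can be replaced by $1+O(\varepsilon)$ when $r\ge C_\varepsilon\ln k$.*

*Proof.* The Chernoff bound for $\chi^2_r$ gives, for $\lambda\ge1$,

$$\mathbb P(\kappa>\lambda)\le k\big(\lambda^{-2}e^{1-\lambda^{-2}}\big)^{r/2}.$$

This is at most $k(\sqrt e/\lambda)^r$, so $\mathbb E\kappa^4=O(k^{4/r})$. For $\lambda\ge1+\varepsilon$ it is also at most $k\lambda^{-\Omega(\varepsilon r)}$, so $\mathbb E\kappa^4\le1+O(\varepsilon)$ when $r\ge C_\varepsilon\ln k$. Finally $\mathbb E\,d_G(x)^4\le(1+2/r)d(x)^4$, and Cauchy–Schwarz gives both claims. □

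**Corollary 1.** *For all $p$, $N\ge1$ and $X\subset\mathbb R^p$, some network of size $N+O(p\sqrt{\ln k})$ has*

$$\mathrm{cost}(X,\psi)\le e^{O(\sqrt{\ln k})}\max(1,k/N)^3\,\mathrm{OPT}.$$

*Proof.* Take $r=\lceil\sqrt{\ln k}\rceil+4$ and apply Section 3.2 to $GX$ with centers $GC$. Lemmas 1 and 3 hold for each point and any set of centers. We may therefore multiply them by $\kappa(x)^2$, use $|x-c|\le\kappa(x)|G(x-c)|$, and apply Lemma 4. On a finite set, $r$ sigmoids operating near zero reproduce $G$, up to a known affine map, to any accuracy. □

## 4. Two-Layer Embeddings: Polynomial Width Suffices

The network of Section 3.2 is deep. The two-layer encoder of [1], with biases, has the form

$$\psi(x)=\sum_{l=1}^w a_l\,\sigma(g_l\cdot x+b_l). \tag{2}$$

On planar data it has size $O(w)$, so Theorem 2 gives a price of $\Omega((k/w)^3)$. A constant price thus needs $w=\Omega(k)$.

It is less clear that any width depending only on $k$ is enough. Interpolation uses a width that grows with $n$. Barron's theorem [14] depends on the smoothness of the target relative to the diameter of the data. Moreover, some simple radial functions need width exponential in the dimension [17].

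**Theorem 3.** *For every $\varepsilon>0$ there is $C(\varepsilon)$ with the following property. For all $k$, $p$ and $X$, there is an encoder (2) of width at most $k^{C(\varepsilon)}$ such that every optimal 1-D k-means partition of the values $\psi(x)$ has cost at most $(1+\varepsilon)\mathrm{OPT}$ in $\mathbb R^p$.*

So the ordinary 1-D rounding step of [1] suffices here.

Fix $\varepsilon\in(0,1/2)$ and $r=\lceil C_\varepsilon\ln k\rceil$, with $C_\varepsilon$ large. We call a quantity *polynomial* if it is at most $k^{C}$ with $C$ depending only on $\varepsilon$. In particular, $O(1/\varepsilon)^r$ is polynomial.

### 4.1. An encoder in logarithmic dimension

The construction combines Har-Peled's approximate Voronoi diagram [15], a Smolyak-type truncation [16], and Fourier sampling as in [14]. To handle all scales at once, we approximate increments rather than values. The following lemma is proved in Appendix A.

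**Lemma 5.** *Let $f(y)=\int\hat f(\omega)e^{i\omega\cdot y}d\omega$ be real, smooth and supported in $[0,1]^r$. Suppose $\int(1+|\omega|^2)|\hat f|\le B$ with $B\ge1$. For each $\eta\in(0,1)$ there is a random encoder $\varphi$ of the form (2), of width $(2rB/\eta)^{O(1)}$, such that for all $y,y'\in\mathbb R^r$,*

$$\mathbb E\big[(\varphi-f)(y)-(\varphi-f)(y')\big]^2\le\eta^2|y-y'|^2.$$

**Proposition 1.** *Let $c_1,\dots,c_k\in\mathbb R^r$ be distinct, let $Y\subset\mathbb R^r$ be a finite multiset, and put $d(y)=\min_j|y-c_j|$. There are an encoder (2) of polynomial width and labels $j(y)$ such that:*

*(a) $|y-c_{j(y)}|\le(1+8\varepsilon)d(y)$ for all $y\in Y$;*

*(b) $|\psi(c_i)-\psi(c_j)|\ge|c_i-c_j|$ for all $i,j$;*

*(c) $\sum_y(\psi(y)-\psi(c_{j(y)}))^2\le25\varepsilon^2\sum_yd(y)^2$.*

*Proof.* Write $\ell_{ij}=|c_i-c_j|$. With positive probability, a Gaussian vector has all its slopes in $[1/(2k^2),k]$. Rescaling its values on the centers gives numbers $z_j$ with

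$$2\ell_{ij}\le|z_i-z_j|\le4k^3\ell_{ij}.$$

**Step 1: a step function.** Take the dyadic cubes of side at most $2^T$, shifted by a uniform vector in $[0,2^T)^r$. Choose $T$ so that $2^T$ exceeds the diameter of $Y\cup\{c_1,\dots,c_k\}$. A cube $Q$ has midpoint $m_Q$ and diameter $D_Q$. Call it *active* if $d(m_Q)\le D_Q/\varepsilon$. The parent of an active cube is active.

Give the top cubes label 1. Every other cube inherits the label $i$ of its parent, unless it is active and $|m_Q-c_i|>d(m_Q)+D_Q$. In that case it *switches* to the label $j$ of a center nearest to $m_Q$. The center labeling an active cube is therefore within $d(m_Q)+D_Q$ of $m_Q$.

Let $j(y)$ be the label of all sufficiently small cubes containing $y$. Then $j(c_i)=i$. If $y\in Y$ has $d(y)>0$, let $Q$ be the smallest active cube containing $y$. Its child containing $y$ is inactive, which gives $D_Q\le4\varepsilon d(y)$. Since $|y-c_{j(y)}|\le d(y)+2D_Q$, property (a) follows.

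If $Q$ switches from $i$ to $j$, the bound for its parent gives $|m_Q-c_i|\le d(m_Q)+3D_Q$. Hence

$$D_Q<\ell_{ij}\le5D_Q/\varepsilon.$$

Call a scale *relevant* if its diameter satisfies this for some pair. The relevant scales do not depend on the shift, and their number is $N_0=O(k^2\log(1/\varepsilon))$. By volume, each scale has at most $k\cdot O(1/\varepsilon)^r$ active cubes. Thus

$$\Phi(y):=z_{j(y)}=z_1+\sum_{Q\text{ switches}}a_Q\mathbf 1_Q(y),\qquad|a_Q|\le20k^3D_Q/\varepsilon, \tag{3}$$

and the sum has polynomially many terms.

**Step 2: smoothing the cubes.** Fix a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{s\in\mathbb Z}\chi(2^st)=1$ for $t>0$. The functions $E_s(t)=\chi(2^st(1-t))$, for $s\ge1$, sum to $\mathbf 1_{(0,1)}$. For an integer $S$ chosen below, set

$$f(y)=\sum_{s_1+\dots+s_r\le S}\ \prod_{i=1}^rE_{s_i}(y_i),\qquad\Pi(y)=\prod_{i=1}^ry_i(1-y_i).$$

Then $0\le f\le\mathbf 1_{(0,1)^r}$. In the unit cube, $f(y)=1$ whenever $\Pi(y)\ge2^{r-S}$.

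The support of $E_s$ has measure $O(2^{-s})$, and its fourth derivative is $O(2^{4s})$. Hence $\int|\hat E_s|=O(1)$ and $\int\omega^2|\hat E_s|=O(4^s)$. The sum defining $f$ has at most $2^S$ terms, so

$$\int(1+|\omega|^2)|\hat f|\le2^{O(r+S)}. \tag{4}$$

Let $f_Q$ be $f$ rescaled to $Q$. Let $\Psi$ be the function (3) with $f_Q$ in place of $\mathbf 1_Q$.

At each scale, the relative coordinates of a fixed point in its cube are uniform. Call the point *shallow* if these coordinates have $\Pi<2^{3r-S}$ at some relevant scale. Since $\mathbb E\,\Pi^{-1/2}=\pi^r$, this has probability at most

$$\beta=N_0\pi^r2^{(3r-S)/2}.$$

Put $\delta=1/(8krN_0)$. Let $\mathcal E$ be the event that no center is shallow and that all relative coordinates of the centers lie in $[\delta,1-\delta]$ at all relevant scales. Then $\mathbb P(\mathcal E)\ge3/4-k\beta$.

Suppose $\mathcal E$ holds, and let $Q\ni y$ be a switching cube of side greater than $2d(y)/\delta$. The center nearest to $y$ then lies in $Q$. The value of $\Pi$ at $y$ is at least $4^{-r}$ times its value at that center, so $f_Q(y)=1$. Summing $|a_Q|$ over the smaller cubes containing $y$ gives

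$$|\Psi(y)-\Phi(y)|\le\Lambda d(y),\qquad\Lambda=\frac{80k^3\sqrt r}{\varepsilon\delta}.$$

In particular, $\Psi(c_j)=z_j$. Also, $\Psi(y)=\Phi(y)$ unless $y$ is shallow.

The number $\Lambda$ is polynomial and does not depend on $S$. We can therefore choose $S=O_\varepsilon(\log k)$ with $k\beta\le1/4$ and $2\beta\Lambda^2\le\varepsilon^2$. Averaging over $\mathcal E$, we fix a shift in $\mathcal E$ for which

$$\sum_y(\Psi(y)-z_{j(y)})^2\le\varepsilon^2\sum_yd(y)^2. \tag{5}$$

**Step 3: sampling.** The bound (4) is now polynomial. Replace each $f_Q$ in $\Psi$ by a rescaled copy of the encoder from Lemma 5, drop the constant $z_1$, and call the result $\psi$.

By (3), the ratio of $|a_Q|$ to the side of $Q$ is polynomial, whatever the scale of $Q$. By Minkowski's inequality, a polynomial $1/\eta$ thus suffices for $\zeta=\psi-\Psi$ to satisfy

$$\mathbb E(\zeta(y)-\zeta(y'))^2\le(\varepsilon/k)^2|y-y'|^2\quad\text{for all }y,y'.$$

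By Markov's inequality, with probability at least $3/8$ we have both $|\zeta(c_i)-\zeta(c_j)|\le\ell_{ij}$ for all pairs and

$$\sum_y(\zeta(y)-\zeta(c_{j(y)}))^2\le2(\varepsilon/k)^2\sum_y|y-c_{j(y)}|^2.$$

The first property gives (b). The second, together with (a) and (5), gives (c). □

### 4.2. Returning to the original space

*Proof of Theorem 3.* With probability at least $1-\varepsilon$, the matrix $G$ shrinks no distance in $C$ by more than a factor 2. By Lemma 4, we can fix such a $G$ with

$$\sum_x\kappa(x)^2d_G(x)^2\le(1+O(\varepsilon))\mathrm{OPT}.$$

Apply Proposition 1 to $GX$ and $GC$, and write $c(x)=c_{j(Gx)}$. The function $u(x)=\psi(Gx)$ has the form (2) and the same width as $\psi$. Put $z(x)=\psi(Gc(x))$.

For a function $F$ on $X$, let $\|F\|^2=\sum_x|F(x)|^2$. Properties (a) and (c) give

$$\|x-c(x)\|\le(1+O(\varepsilon))\sqrt{\mathrm{OPT}},\qquad\|u-z\|=O(\varepsilon)\sqrt{\mathrm{OPT}}.$$

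Let $\mathcal A$ be an optimal 1-D k-means partition of $u$, and define

$$\|F\|_{\mathcal A}^2=\sum_{A\in\mathcal A}\frac1{2|A|}\sum_{x,x'\in A}|F(x)-F(x')|^2.$$

This is the cost of $\mathcal A$ on the values of $F$. Its square root is a seminorm bounded by $\|F\|$.

Since $z$ takes at most $k$ values, optimality gives $\|u\|_{\mathcal A}\le\|u-z\|$. Hence $\|z\|_{\mathcal A}\le2\|u-z\|$. By (b) and the choice of $G$, we have $\|c(x)\|_{\mathcal A}\le2\|z\|_{\mathcal A}$. Therefore

$$\|x\|_{\mathcal A}\le\|x-c(x)\|+4\|u-z\|\le(1+O(\varepsilon))\sqrt{\mathrm{OPT}}.$$

Rescaling $\varepsilon$ completes the proof. □

### 4.3. Limitations

The cubic law is sharp up to constants for networks of unrestricted depth in fixed dimension. For two-layer encoders, the least width achieving a fixed price above 1 lies between $\Omega(k)$ and $k^{O(1)}$, and we do not determine the exponent.

The upper bounds in Theorems 2 and 3 build an encoder from given centers. They show what the architecture can represent, and do not show that training finds it. The lower bound holds for every training method.

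## 5. Conclusion

Clustering through one scalar costs a factor $\Theta(k^3)$ with a linear encoder. In fixed dimension, $N\le k$ parameters reduce this to $\Theta((k/N)^3)$, and no choice of depth does better. A single hidden layer of polynomial width reduces the loss to $1+\varepsilon$ on every data set.

## A. Proof of Lemma 5

We may assume $f\ne0$. We make three approximations. Each changes the increment between $y$ and $y'$ by at most $\eta|y-y'|/3$ in root mean square.

**Averaging over dilations.** Put $\tau=\eta/(9\sqrt rB)$. Let $\lambda=1+\tau\xi$, where $\xi$ has the triangular density on $[-1,1]$, and set $f_\tau(y)=\mathbb Ef(\lambda y)$.

The gradient and Hessian of $f$ have norm at most $B$. Both $f$ and $f_\tau$ vanish for $|y|>2\sqrt r$. Hence $|\nabla f_\tau-\nabla f|\le3\tau\sqrt rB=\eta/3$ everywhere.

Writing $\theta(\omega)=\arg\hat f(\omega)$, we have

$$f_\tau(y)=\int|\hat f(\omega)|\,H_{\theta(\omega)}(\omega\cdot y)\,d\omega,$$

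where

$$H_\theta(t)=\mathbb E\cos(\lambda t+\theta)=\cos(t+\theta)\left(\frac{\sin(\tau t/2)}{\tau t/2}\right)^2.$$

Here $|H_\theta'|\le2$, and both $H'_\theta(t)$ and $H''_\theta(t)$ are $O((1+\tau|t|)^{-2})$.

**Sampling frequencies.** Let $B_0=\int|\hat f|$. Draw $M=\lceil36B^2/\eta^2\rceil$ independent frequencies from the density $|\hat f|/B_0$. The function

$$\frac{B_0}{M}\sum_{l=1}^MH_{\theta(\omega_l)}(\omega_l\cdot y)$$

has mean $f_\tau$. Its increment has variance at most $4B^2|y-y'|^2/M\le\eta^2|y-y'|^2/9$.

**Passing to sigmoids.** Put $\eta'=\eta/(3B)$. We approximate each $H'=H'_\theta$ uniformly on $\mathbb R$ in three steps.

1. Convolving with the probability density $\sigma'(t/\rho)/\rho$ changes $H'$ by $O(\rho)$.
2. Restricting the integral $\int H'(s)\,\sigma'((t-s)/\rho)\,ds/\rho$ to $|s|\le R$ changes it by $O((\tau R)^{-2})$.
3. The integrand is $O(\rho^{-2})$-Lipschitz in $s$. A Riemann sum with $J$ equally spaced nodes $s_i$ therefore adds an error $O(R^2/(J\rho^2))$.

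The Riemann sum is the derivative of

$$\tilde H(t)=\frac{2R}{J}\sum_{i=1}^JH'(s_i)\,\sigma\!\left(\frac{t-s_i}{\rho}\right).$$

With suitable $\rho$ and $R$, and with $J=(2/(\tau\eta'))^{O(1)}$, we obtain $\sup|\tilde H'-H'|\le\eta'$.

Replacing each $H$ by $\tilde H$ changes the increment by at most $\eta'|y-y'|\,(B_0/M)\sum_l|\omega_l|$. Its root mean square is at most $\eta'B|y-y'|=\eta|y-y'|/3$. The resulting encoder has width $MJ=(2rB/\eta)^{O(1)}$. □
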